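# Caching Beyond the Square-Root Bound: Dynamic Regret Is Governed by the Value of Extra Replacements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou et al. proved that online caching admits dynamic regret $O(T^{(1+\delta)/2})$ against the best schedule with $V=O(T^\delta)$ replacements. This square-root rate is optimal in the worst case. We show that it is needed only on sequences where the offline optimum would itself profit greatly from more replacements. Let $C$ be the cache size and $M=C+V$. Let $G$ be the number of hits that the offline optimum gains from $M$ further replacements. We give a policy that does not know $G$ and, on every request sequence, has dynamic regret $O(\min\{\sqrt{TM},\,(M+G)\ln(eT/M)\})$. The constant is independent of the cache and catalog sizes. A lower bound matches the new term, logarithm included, when $G$ is at least a constant multiple of $M$ and polynomially below $\sqrt{TM}$. On an explicit sequence the policy has regret $O(V\ln(T/V))$, while gradient descent with any non-increasing stepsize has regret $\Omega(\sqrt{TV})$. For Zipf requests with a drifting ranking, the regret is $\tilde O(\min\{T^{1/3}M^{2/3},CM\})$.**

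***Index Terms*—Dynamic regret, hysteresis, instance-dependent bounds, online caching.**

## I. Introduction

This section first explains the question, then reviews the closest guarantees, and ends with our method and results.

### A. Background and Motivation

When popularity drifts, a cache should be compared with a schedule that may change its contents. Zhou et al. [1] use as benchmark the best schedule with $V=O(T^\delta)$ replacements in $T$ requests. Their policy NOC is online gradient descent (OGD) with a stepsize tuned to $\delta$. Their main result [1, Theorem 4] bounds its dynamic regret by $O(T^{(1+\delta)/2})$.

This bound charges about $\sqrt{T/V}$ hits per offline replacement, however easy the change is to detect. Gradient descent really pays this price. A large stepsize chases fluctuations among contents of similar popularity, and a small one reacts late to real changes. We ask which property of a request sequence forces the price, without assuming any request model.

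### B. Most Related Work

Table I summarizes the guarantees.

*Path-length methods* go back to Zinkevich [2]. Ader [3] attains the optimal square-root rate without knowing the path length. The same rate is attainable on every interval up to logarithms [4], and with movement costs [5].

*Problem-dependent methods* replace $T$ by the comparator's loss or the gradient variation [6], or pay the square root of each segment length [7]. Suppose that a constant fraction of the requests are misses, consecutive requests often differ, and the changes are evenly spaced. These bounds are then still of order $\sqrt{TV}$.

*Curvature-based methods* reach the rate $T^{1/3}V^{2/3}$ up to dimension and logarithmic factors [8], [9]. They need strongly convex or exp-concave losses. Here the objective is the hit count, which is linear.

**TABLE I.** Guarantees for fixed $C$, $V=T^\delta$, and $\delta<\gamma<(1+\delta)/2$

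| Solution | All sequences | Sequences with $G\le T^\gamma$ |
|---|---|---|
| NOC [1] | $T^{(1+\delta)/2}$ | $T^{(1+\delta)/2}$, attained (Theorem 6) |
| Adaptive methods [3], [6] | $T^{(1+\delta)/2}$ | $T^{(1+\delta)/2}$ |
| This paper (Theorem 3) | $T^{(1+\delta)/2}$ | $T^\gamma\ln T$ |
| Lower bound (Theorem 5) | $T^{(1+\delta)/2}$ | $T^\gamma\ln T$ |

### C. Methodology and Contributions

We measure a sequence by its *doubling gain* $G$, the extra hits that the offline optimum earns when its budget of loads is doubled. Our policy, Hysteresis Cache (HYC), places a buffer in front of each coordinate of a mirror-descent update. The key step shows that the buffers can spill often only if an offline schedule could profit from further replacements. To our knowledge, no earlier regret bound is stated in terms of this marginal gain.

▷ HYC has regret $O(\min\{\sqrt{TM},(M+G)\ln(eT/M)\})$ on every sequence. When the second term is at most half of the first, HYC itself makes only $O(M\ln^2(eT/M))$ replacements. A variant needs neither $T$ nor $V$.

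▷ We prove a lower bound for all policies, and a polynomial separation from NOC on a single explicit sequence.

▷ For drifting Zipf requests, the exponent $(1+\delta)/2$ falls to $(1+2\delta)/3$ for every $C\le V$, and to $\delta$ for fixed $C$.

Section II sets up the problem. Section III presents the policy and its analysis, and Section IV treats Zipf requests. Section V discusses further work and Section VI concludes.

## II. Problem Formulation

### A. System Model

There are $N>C$ contents of unit size, and $C\ge1$ is an integer. As in [1], cache states are fractional. They lie in
$$\mathcal K=\{y\in[0,1]^N:\textstyle\sum_i y^i=C\}.$$
In round $t$ the policy chooses $y_t\in\mathcal K$, sees a one-hot request $x_t$, and earns $\langle x_t,y_t\rangle$. A *schedule* $u=(u_t)$ is a sequence of states. Its hits and its number of replacements are
$$H(u)=\sum_t\langle x_t,u_t\rangle,\qquad P(u)=\frac12\sum_t\|u_{t+1}-u_t\|_1 .$$
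We write $H_I$ for the hits in a window $I$ of consecutive rounds.

*Remark:* Requiring a full cache loses nothing, since a schedule can start full and postpone each eviction until the space is needed. We treat the hit count, the objective adopted in [1], and do not treat general concave utilities. Theorems 1–4 also cover weighted or batched requests, since their proofs use only $x_t\ge0$ and $\|x_t\|_1\le1$.

### B. Best Dynamic Policy and Dynamic Regret

Define
$$\mathrm{OPT}(V)=\max\{H(u):P(u)\le V\},\qquad \mathrm{Regret}_T=\mathrm{OPT}(V)-H(y).$$
The function $\mathrm{OPT}$ is nondecreasing. It is concave because $H$ is linear and $P$ is convex. Throughout,
$$M=C+V\le T,\qquad L=\ln(eT/M).$$
Thus $M$ counts the benchmark's loads, including the initial ones. For $M>T$, the trivial bound $T$ is already below $\sqrt{TM}$.

### C. Doubling Gain

*1) Definition:* The doubling gain of a request sequence is
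$$G=\mathrm{OPT}(V+M)-\mathrm{OPT}(V).$$
So $G/M$ is the average value of the next $M$ replacements. It can be small even when the first $V$ replacements are very valuable and most requests are misses.

*2) Relationship With Local Optimality:* A small doubling gain means that the best schedule cannot be improved cheaply on any window.

*Theorem 1:* Let $v$ attain $\mathrm{OPT}(V)$ and let $\lambda\ge G/M$. For every window $I$ and every schedule $u$ on $I$,
$$H_I(u)\le H_I(v)+\lambda\,(2M+P(u)).\tag{1}$$

The proof is in Appendix A.

## III. Nearly Optimal Solution

### A. Hysteresis Cache (HYC)

*1) Buffered Update:* HYC runs in stages. A stage has a price $\lambda\ge1$ and uses
$$a=\frac MT,\qquad \ell=2\ln\Big(1+\frac1{2a}\Big),\qquad \eta=\frac1{80\lambda}.$$
Define an increasing bijection $F:[0,\ell]\to[0,1]$ by $F(\theta)=a(e^\theta-1)$ for $\theta\le\ell/2$, and $F(\ell-\theta)=1-F(\theta)$.

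Content $i$ has a buffer $w^i\in[0,4\lambda]$ and a score $\theta^i\in[0,\ell]$. Its cached fraction is $y^i=F(\theta^i)$. A stage starts with empty buffers, score $\ell$ for $C$ arbitrary contents, and score $0$ for the others. Write $[\cdot]_0^b$ for clipping to $[0,b]$. After request $x_t$, set
$$
\begin{aligned}
w^i_{t+1}&=[\,w^i_t+x^i_t-\pi_t\,]_0^{4\lambda},\\
\zeta^i_t&=w^i_t+x^i_t-\pi_t-w^i_{t+1},\\
\theta^i_{t+1}&=[\,\theta^i_t+\eta\zeta^i_t\,]_0^{\ell}.
\end{aligned}\tag{2}
$$
Only the spill $\zeta^i_t$ of the buffer reaches the score.

The rent $\pi_t\in[0,1]$ is any value for which $\sum_iF(\theta^i_{t+1})=C$. It exists because this sum is continuous in $\pi_t$, is at least $C$ at $0$, and is at most $C$ at $1$. A round therefore solves one monotone scalar equation, and the memory is $O(N)$.

*2) Dynamic Price:* HYC never computes $G$. It raises the price when it has moved too much.

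> **Algorithm 1: Hysteresis Cache (HYC).**
> **Input:** $C$, $T$, $M$. **Initial:** $\lambda=1$.
> 1. If $\lambda ML>\sqrt{TM}$, run projected OGD on $\mathcal K$ with stepsize $\sqrt{M/T}$ for all remaining rounds.
> 2. Otherwise start a stage with price $\lambda$. Apply (2) until the replacements in this stage exceed $32ML$.
> 3. Double $\lambda$ and return to step 1.

### B. Analysis of Dynamic Regret

*1) General Bound:* We first analyze a single stage.

*Theorem 2 (General Bound):* Run update (2) with price $\lambda\ge1$ from the initial state, on a window $I$ of at most $T$ rounds. Let $m$ be the number of replacements made, including the last update. Let $v$ be a schedule on $I$ with $P(v)\le M-C$.

(a) $H_I(v)-H_I(y)\le\lambda(6m+320ML)$.

(b) If (1) holds for every schedule $u$ on $I$, then $m<32ML$.

The proof is in Appendix B. Part (b) is the main step. It bounds the online movement by the offline budget, however many misses the offline schedule has.

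*2) Dynamic Regret of HYC:* Summing over the stages gives the main result.

*Theorem 3 (Dynamic Regret of HYC):* On every request sequence,
$$\mathrm{Regret}_T(\mathrm{HYC})\le2100\,\min\Big\{\sqrt{TM},\ (M+G)\ln\frac{eT}{M}\Big\}.$$
If $2(M+G)L\le\sqrt{TM}$, then HYC makes at most $34ML\,(2+\log_2(1+G/M))$ replacements.

The proof is in Appendix C. We have not optimized the constants. For $V=O(T^\delta)$ and fixed $C$, the first term is the rate of [1].

*Theorem 4 (No Prior Knowledge):* There is a policy that is given neither $T$ nor $V$ and satisfies, on every sequence and for all $T$ and $V$ simultaneously,
$$\mathrm{Regret}_T=O\Big(\min\Big\{\sqrt{TM},\ (M+G)L^2+\sqrt T\ln\ln(16M)\Big\}\Big).$$
The implied constant is absolute.

The proof is in Appendix D. For the hit count, this implies [1, Theorem 4] without requiring $\delta$.

*3) Lower Bound:* The dependence on $G$ and the logarithm in Theorem 3 are both necessary.

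*Theorem 5 (Lower Bound):* There are absolute constants $c_0,c_1>0$ with the following property. Let $N\ge T$ and $c_0M\le\Gamma\le\sqrt{TM}$. For every policy, possibly randomized and given all parameters, there is a fixed sequence with $G\le\Gamma$ and
$$\mathbb E[\mathrm{Regret}_T]\ge c_1\Gamma\ln\frac{eTM}{\Gamma^2}.$$

The proof is in Appendix E. Fix $\varepsilon\in(0,1/2)$. By Theorems 3 and 5, the minimax regret over sequences with $G\le\Gamma$ is

- $\Theta(\Gamma L)$ when $c_0M\le\Gamma\le M(T/M)^{1/2-\varepsilon}$;
- $\Theta(\sqrt{TM})$ when $\Gamma\ge\sqrt{TM}\ge c_0M$.

Between these ranges, our bounds may differ by a factor $O(L)$.

### C. Comparison With Previous Methods

Retuning NOC cannot give Theorem 3.

*Theorem 6 (Dynamic Regret of OGD):* Let $C=1$ and $N=2$. Let $V\ge2$ be an integer, and let $T\ge16V$ be a multiple of $4V$. Consider $T/4$ copies of the pair $(1,2)$, followed by $V$ runs of length $T/(2V)$ that alternate between the two contents. On this sequence HYC has regret $O(V\ln(T/V))$. OGD has regret $\Omega(\sqrt{TV})$ for every initial state and every non-increasing stepsize sequence.

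The proof is in Appendix F. It also covers the feasible set of [1], in which the cache need not be full. For $V=T^\delta$, the two rates are $T^\delta\ln T$ and $T^{(1+\delta)/2}$.

## IV. Performance Evaluation

Our evaluation is analytical. It concerns a request model that includes the Zipf and Zipf-Shuffle models simulated in [1].

### A. Setup

A *drifting Zipf source* with exponent $s>0$ ranks the contents in each round. It then requests the content of rank $k$ with probability proportional to $k^{-s}$. The ranking may change in every round and may depend on past requests. Let $u^*_t$ be the indicator of the top $C$ contents. We require only that $P(u^*)\le V$ always holds. Regret is still measured against the hindsight optimum $\mathrm{OPT}(V)$.

### B. Dynamic Adaptation

*Theorem 7 (Zipf Upper Bound):* For every drifting Zipf source,
$$\mathbb E[\mathrm{Regret}_T(\mathrm{HYC})]=O\big(\min\{T^{1/3}M^{2/3}L,\ CML^2\}\big),$$
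with a constant that depends only on $s$.

The proof is in Appendix G. It only estimates $\mathbb E[G]$, so HYC needs no knowledge of the model. For large caches, the first term is optimal up to the factor $L$.

*Theorem 8 (Zipf Lower Bound):* Fix $s\in(0,1)$. Let $N=2C$ and $C\le V\le T\le C^3V$. Every policy has expected regret $\Omega(T^{1/3}M^{2/3})$ on some drifting Zipf source.

The proof is in Appendix H.

## V. Related Work

### A. Online Learning Based Replacement

Paschos et al. [10] introduced gradient-based caching with static regret guarantees. Bhattacharjee et al. [11] proved lower bounds for that benchmark, and Si Salem et al. [12] developed mirror-descent policies. Bura et al. [13] obtain constant regret for stationary stochastic requests. Trying an optimistic rule before falling back to a safe one is a familiar device for static regret [14]. The margin condition used in Appendix G is of the type introduced by Mammen and Tsybakov [15].

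### B. Competitive Paging

Finely competitive paging [16] also compares with an offline schedule that prices replacements and misses differently. Its guarantee is multiplicative in a cost that includes the offline misses, whereas Theorem 3 has no such term. The shifted exponential $F$ comes from primal-dual paging [17]. Credits that are reduced by a common rent appear in Young's Landlord algorithm [18].

### C. Lazy Updates

The buffer in (2) is the classical play operator of hysteresis theory [19]. Mhaisen and Iosifidis [20] use partially lazy gradient descent to reduce movement in smoothed online learning. What we add to these ingredients is the link between the spill of the buffers and the slope of $\mathrm{OPT}$.

## VI. Conclusion

Up to a logarithmic factor and one hit per load, an online cache need lose no more than the offline optimum would gain from doubling its budget. This holds on every sequence and is compatible with the optimal worst-case rate. Two questions remain open: the exact logarithm when $G$ is just below $\sqrt{TM}$, and whether the extra terms in Theorem 4 are necessary.

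## Appendix: Proofs

### A. Proof of Theorem 1

*Proof:* Monotonicity and concavity give $\mathrm{OPT}(V+k)-\mathrm{OPT}(V)\le G\max\{1,k/M\}$ for all $k\ge0$. Follow $u$ on $I$ and $v$ elsewhere. Each junction costs at most $C$ replacements, so this schedule makes at most $V+2C+P(u)$. Hence
$$H_I(u)-H_I(v)\le\lambda\max\{M,\,2C+P(u)\}\le\lambda(2M+P(u)).\qquad\blacksquare$$

### B. Proof of Theorem 2

*Proof:* Number the rounds of $I$ as $1,\dots,n$, and drop the subscript $I$. Put
$$\Delta_t=y_{t+1}-y_t,\quad m_t=\tfrac12\|\Delta_t\|_1,\quad \omega(r)=\min\{r,1-r\},\quad h=a+\omega .$$
Then $m=\sum_{t\le n}m_t$, $F'=h(F)$, and $\ell=\int_0^1dr/h(r)$. We have $a\ell\le1$ and $\ell\le2\ln(3T/2M)\le2L-1$.

By (2), each of $\zeta^i_t$, $\theta^i_{t+1}-\theta^i_t$ and $\Delta^i_t$ is zero or has the sign of $x^i_t-\pi_t$. Also $|\zeta^i_t|\le1$, $\zeta^i_t\le x^i_t$, and $|w^i_{t+1}-w^i_t|\le1$. In particular, the upward moves of the scores total at most $\eta$ in each round, so $m_t\le1$. We also use
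$$\langle z,d\rangle\le\tfrac b2\|d\|_1\quad\text{if } z\in[0,b]^N\text{ and }\textstyle\sum_id^i=0.\tag{3}$$

**Part (a).** Let $d_t=v_t-y_t$. Its entries sum to zero, so the rent cancels:
$$H(v)-H(y)=\sum_t\langle w_{t+1}-w_t,d_t\rangle+\sum_t\langle\zeta_t,d_t\rangle .$$
Since $w_1=0$, the first sum equals $\langle w_{n+1},d_n\rangle+\sum_{t=2}^n\langle w_t,d_{t-1}-d_t\rangle$. By (3), it is at most $4\lambda(M+m)$.

For the second sum, define on $[0,1]^2$
$$D(v,y)=\int_y^v\frac{v-r}{h(r)}\,dr .$$
This function is nonnegative, vanishes at $v=y$, and is $\ell$-Lipschitz in $v$. Fix a round and a coordinate, and mark updated values by $+$. The score is clipped from above only if $y_+=1$, and from below only if $y_+=0$. Therefore
$$\eta\zeta\,(v-y_+)\le(\theta_+-\theta)(v-y_+)=\int_y^{y_+}\frac{v-y_+}{h(r)}\,dr\le D(v,y)-D(v,y_+).$$
Moreover $\zeta(y_+-y)\le|y_+-y|$. Summing over rounds and coordinates gives
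$$\sum_t\langle\zeta_t,d_t\rangle\le2m+\frac\ell\eta\big(\|v_1-y_1\|_1+2P(v)\big)\le2m+160\lambda\ell M .$$
Add the two bounds and use $\lambda\ge1$ and $\ell\le2L-1$. This proves (a).

**Part (b).** We build offline buffers by duality and compare them with the online buffers.

*Step 1: offline buffers.* Let $A=\max_u[H(u)-\lambda P(u)]$. By (1), $A\le H(v)+2\lambda M$. Let $z$ range over sequences in $[0,\lambda]^N$ with $z_1=z_{n+1}=0$. Then
$$\lambda P(u)=\max_z\sum_{t<n}\langle z_{t+1},u_t-u_{t+1}\rangle=\max_z\sum_{t\le n}\langle z_{t+1}-z_t,u_t\rangle .$$
The minimax theorem for bilinear functions on compact convex sets gives a sequence $z$ such that
$$A=\sum_t\max_{u\in\mathcal K}\langle q_t,u\rangle,\qquad q_t=x_t+z_t-z_{t+1}.$$
Let $\rho_t\in[-\lambda,\lambda+1]$ be the $C$-th largest entry of $q_t$, and put $\xi_t=q_t-\rho_t\mathbf 1$. For every $y\in\mathcal K$,
$$\max_{u\in\mathcal K}\langle q_t,u-y\rangle=\sum_i\big[(1-y^i)(\xi^i_t)^++y^i(\xi^i_t)^-\big]\ge\sum_i\omega(y^i)|\xi^i_t| .$$
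Apply this with $y=y_{t+1}$. The sign property gives $\langle x_t,\Delta_t\rangle=\langle x_t-\pi_t\mathbf 1,\Delta_t\rangle\ge0$. Summation by parts and (3) give $\sum_t\langle z_{t+1}-z_t,y_{t+1}\rangle\le\lambda m$. Together with part (a), these yield
$$S:=\sum_{t,i}\omega(y^i_{t+1})|\xi^i_t|\le A-H(y)+\lambda m\le\lambda(7m+2M+320ML).\tag{4}$$

*Step 2: movement as weighted spill.* Define
$$r^i_t=\Delta^i_t-\eta\,\omega(y^i_{t+1})\,\zeta^i_t .$$
If a score is clipped, then $\omega(y_+)=0$. So in all cases $\eta\omega(y_+)\zeta=\omega(y_+)(\theta_+-\theta)$. By the mean value theorem, $\Delta=(a+\omega(\tilde y))(\theta_+-\theta)$ for some $\tilde y$ between $y$ and $y_+$. Since $\omega$ is 1-Lipschitz,
$$|r|\le a|\theta_+-\theta|+\eta|\Delta| .$$
The total upward variation of the scores is at most $\eta T$. The scores are nonnegative and initially sum to $C\ell$, so their total downward variation is at most $\eta T+C\ell$. As $aT=M$ and $a\ell\le1$,
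$$\sum_t\|r_t\|_1\le2\eta M+C+2\eta m.\tag{5}$$

*Step 3: a variance potential.* Let $e_t=w_t-z_t\in[-\lambda,4\lambda]^N$. The request cancels from its increment:
$$e_{t+1}-e_t=(\rho_t-\pi_t)\mathbf 1+\xi_t-\zeta_t .$$
Define
$$\Psi(y,e)=\min_{c\in\mathbb R}\ \frac12\sum_i\omega(y^i)(e^i-c)^2 .$$
The minimum over $c$ will absorb the difference between the two rents. For $e=e_t$, a minimizer can be chosen in $[-\lambda,4\lambda]$. Hence
$$\Psi(y_{t+1},e_t)-\Psi(y_t,e_t)\le25\lambda^2m_t.\tag{6}$$
Let $c$ be such a minimizer for $(y_{t+1},e_t)$. Use $c+\rho_t-\pi_t$ as a candidate for $(y_{t+1},e_{t+1})$. Factoring the difference of squares gives
$$\Psi(y_{t+1},e_{t+1})-\Psi(y_{t+1},e_t)\le\sum_i\omega(y^i_{t+1})(\xi^i_t-\zeta^i_t)\,b^i,\tag{7}$$
where $b^i=\bar e^i-c-(\rho_t-\pi_t)/2$ and $\bar e=(e_t+e_{t+1})/2$. Since $|\rho_t-\pi_t|\le2\lambda$, we have $|b^i|\le6\lambda$.

If $\Delta^i_t>0$, then $w^i_{t+1}=4\lambda$, so $\bar e^i\ge3\lambda-\frac12$. If $\Delta^i_t<0$, then $w^i_{t+1}=0$, so $\bar e^i\le\frac12$. The positive and negative parts of $\Delta_t$ both have mass $m_t$. Thus
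$$\langle\Delta_t,b\rangle=\langle\Delta_t,\bar e\rangle\ge(3\lambda-1)m_t\ge2\lambda m_t ,$$
and consequently
$$\eta\sum_i\omega(y^i_{t+1})\zeta^i_tb^i=\langle\Delta_t-r_t,b\rangle\ge2\lambda m_t-6\lambda\|r_t\|_1.\tag{8}$$

*Step 4: summation.* The potential starts at zero and is nonnegative. Sum (6) and (7) over $t$, insert (8), and multiply by $\eta/\lambda$:
$$2m\le25\eta\lambda m+6\eta S+6\sum_t\|r_t\|_1 .$$
Now insert (4) and (5), and use $\eta\le\eta\lambda=1/80$:
$$2m\le\frac{25+42+12}{80}\,m+24ML+\frac{24}{80}M+6C .$$
Since $C\le M$ and $L\ge1$, this gives $m\le31ML$. $\blacksquare$

### C. Proof of Theorem 3

*Proof:* Let $v$ attain $\mathrm{OPT}(V)$. We first bound the regret of step 1 by the standard argument of [2]. With $\beta=\sqrt{M/T}$, nonexpansiveness of the projection gives
$$\langle x_t,v_t-y_t\rangle\le\frac{\|v_t-y_t\|_2^2-\|v_t-y_{t+1}\|_2^2}{2\beta}+\frac\beta2 .$$
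On $\mathcal K$, the function $\|\cdot-y\|_2^2$ is at most $2C$ and is 2-Lipschitz in the $\ell_1$ norm. So OGD loses at most $(C+2V)/\beta+\beta T/2\le3\sqrt{TM}$ against $v$ on any window.

Let $\lambda^*$ be the least power of two that is at least $\max\{1,G/M\}$. Then $\lambda^*\le2(1+G/M)$. By Theorems 1 and 2(b), a stage with price $\lambda^*$ never exhausts its budget, so the price never exceeds $\lambda^*$.

Every stage has $m\le32ML+1\le33ML$. By Theorem 2(a), it loses at most $518\lambda ML$ against $v$. If OGD is started at price $\lambda$, it loses at most $3\sqrt{TM}<3\lambda ML$. Summing over the prices gives
$$\mathrm{Regret}_T\le1036\lambda^*ML\le2072(M+G)L .$$
Every executed stage also has $\lambda ML\le\sqrt{TM}$. Hence $\mathrm{Regret}_T\le(1036+3)\sqrt{TM}$.

If $2(M+G)L\le\sqrt{TM}$, then $\lambda^*ML\le\sqrt{TM}$ and OGD is never started. There are at most $1+\log_2\lambda^*$ stages. Each makes at most $33ML+C\le34ML$ replacements, including its restart. $\blacksquare$

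### D. Proof of Theorem 4

*Proof:* Divide time into blocks of lengths $n=1,2,4,\dots$. In a block of length $n$, run a fresh copy of HYC with inputs $(C,n,2^jC)$ for each $j\ge0$ with $2^jC\le n$. If there is no such $j$, play any state. Otherwise average the copies by exponential weights, with rate $1/\sqrt n$ and prior proportional to $1/((j+1)(j+2))$. For gains in $[0,1]$, this loses at most
$$\sqrt n\,\big[\ln((j+1)(j+2))+1/8\big]$$
against copy $j$ on any prefix of the block [21, Ch. 2].

Fix $T$ and $V$, and let $v$ attain $\mathrm{OPT}(V)$. Choose $j$ with $M\le M'=2^jC<2M$. The blocks with $n<2M$ contain at most $4M$ rounds in total.

In every other block, copy $j$ exists and $n\le T$. By Theorem 1, condition (1) holds with $M'$ in place of $M$ whenever $\lambda\ge G/M$. The argument of Appendix C, with the same $\lambda^*$, shows that copy $j$ loses $O(\min\{\sqrt{nM},(M+G)L\})$ against $v$ in the block. There are $O(L)$ such blocks, and $\sum\sqrt n=O(\sqrt T)$.

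Averaging costs $O(\sqrt T\ln(j+2))$ in total. This is both $O(\sqrt{TM})$ and $O(\sqrt T\ln\ln(16M))$. $\blacksquare$

### E. Proof of Theorem 5

*Proof:* We keep a content alive only while its request count follows a line slightly steeper than its mean. The survivors then beat every online policy, but no content gets far ahead of them.

*One content.* Let $X$ be a Poisson process of rate one. For $b\ge1$, put
$$\beta=1+1/b,\qquad Z(r)=X(r)-\beta r,\qquad \sigma=\inf\{r:|Z(r)|\ge b\}.$$
The content issues the requests of $X$ up to and including time $\sigma$, and none afterwards. On $[0,\sigma]$ we have $-b\le Z\le b+1$. Optional stopping gives $\mathbb EX(\sigma)=\mathbb E\sigma\le b^2$.

There are absolute constants $b_0\ge1$ and $\kappa\in(0,1)$ such that
$$\Pr(\sigma>jb^2)\ge\kappa^j\quad\text{for all }b\ge b_0\text{ and integers }j\ge1.\tag{9}$$
Indeed, by Donsker's theorem, $Z(b^2r)/b$ converges on $[0,1]$ to Brownian motion with drift $-1$. For either sign, this limit stays strictly within $1/8$ of the line $\pm r/4$ with positive probability. For large $b$, both events therefore have probability at least some $\kappa$. Starting from $|Z|\le b/2$, choose the sign that points toward zero. On that event, $Z$ stays in $(-b,b)$ for time $b^2$ and ends with $|Z|\le b/2$. The Markov property gives (9).

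*Parameters.* Take $c_0=11b_0/\kappa^2$ and
$$b=\frac{\kappa^2\Gamma}{11M},\quad j=4+\Big\lfloor\frac{\ln(TM/\Gamma^2)}{\ln(1/\kappa)}\Big\rfloor,\quad k=1+\Big\lfloor\frac VC\Big\rfloor,\quad n=\Big\lfloor\frac Tk\Big\rfloor .$$
Then $b\ge b_0$, $M/2\le kC\le M$, and $n\ge CT/(2M)$. Put $N_0=\lceil8C\kappa^{-j}\rceil$. We have
$$N_0b^2\le\frac{9CT}{121M}\le\frac n3 ,$$
and in particular $N_0\le N$.

*The sequence.* Divide the rounds into $k$ independent phases, each of length at least $n$. In a phase, run $N_0$ independent contents as above. Stop at time $\tau$, the minimum of $jb^2$, the $C$-th largest lifetime, and the time of the $n$-th request. List the requests in time order.

At least $C$ contents have lifetime at least $\tau$. Let $v$ hold $C$ of them throughout the phase, and fill the remaining rounds of the phase with requests for one of them. No schedule gains on $v$ in these filler rounds. Also $P(v)\le(k-1)C\le V$.

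*Regret.* By (9), the number of lifetimes above $jb^2$ is binomial with mean at least $8C$. By Chebyshev's inequality, it is below $C$ with probability at most $1/6$. By Markov's inequality, the contents issue $n$ or more requests with probability at most $1/3$. Hence $\mathbb E\tau\ge jb^2/2$.

Up to time $\tau$, an online policy earns hits at conditional rate at most $C$. It therefore earns at most $C\,\mathbb E\tau$ in expectation. The schedule $v$ earns at least $C(\beta\tau-b)$. The expected regret is thus at least
$$kC\Big(\frac{\mathbb E\tau}b-b\Big)\ge kCb\Big(\frac j2-1\Big)\ge\frac{Mbj}8\ge c_1\Gamma\ln\frac{eTM}{\Gamma^2}.$$

*Doubling gain.* Consider a schedule $u$ with $P'$ replacements in a phase, and view it as a step function on $[0,\tau]$. The request count of content $i$ is $\beta\min\{r,\sigma_i\}$ plus a term that starts at zero and has absolute value at most $2b$. By summation by parts, $u$ earns at most $\beta C\tau+2b(C+2P')$ before the filler rounds. So it gains at most $3bC+4bP'$ on $v$ in this phase.

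If $P(u)\le V+M\le2M$, its total gain is at most $11bM\le\Gamma$. Hence every realized sequence has $G\le\Gamma$. By averaging, one of them has the claimed regret. $\blacksquare$

### F. Proof of Theorem 6

*Proof:* Following the runs gives $\mathrm{OPT}(V)\ge3T/4$. On a pair $(1,2)$, a schedule earns at most one hit plus its movement within the pair. So $\mathrm{OPT}(V+M)\le3T/4+V+M$, and $G\le2M$. Theorem 3 gives the bound for HYC.

On either feasible set, an OGD step raises the requested coordinate $y^i$ by at least $\min\{\eta_t/2,1-y^i\}$ and at most $\eta_t$. On a pair starting in round $t$, OGD earns at most $1-(y^1_{t+1}-y^1_t)\le1$. Put $\eta=\eta_{T/2}$.

Suppose that $\eta\ge\sqrt{V/T}$. Every pair but the first follows a request for content 2, so $1-y^1_t\ge\min\{1,\eta/2\}$ at its start. The regret is then at least $(T/4-1)\min\{1,\eta/2\}=\Omega(\sqrt{TV})$.

Otherwise let $k=\lfloor\sqrt{T/V}/4\rfloor\ge1$, which is at most half the length of a run. At each of the $V-1$ boundaries between runs, some content has fraction at most $1/2$. If it is the new content, its fraction stays at most $3/4$ for the next $k$ rounds. If it is the old content, its fraction was at most $1/2$ in the previous $k$ rounds. These windows are disjoint, so the regret is at least $(V-1)k/4=\Omega(\sqrt{TV})$. $\blacksquare$

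### G. Proof of Theorem 7

*Proof:* By Theorem 3, it suffices to show that $\mathbb EG=O(\min\{T^{1/3}M^{2/3},CML\})$.

*Margins.* Let $p_t$ be the conditional law of the request in round $t$. Let $\bar p$ be the value of the Zipf formula at rank $R=C+\frac12$, and put $\gamma^i_t=\min\{1,|p^i_t-\bar p|/p^i_t\}$. For the content of rank $k$,
$$\gamma^i_t=\min\{1,|1-(k/R)^s|\}\ge c_s\min\{|k/R-1|,\tfrac12\},$$
where $c_s\in(0,1]$ depends only on $s$. So $\gamma^i_t\ge\gamma_0:=c_s/(2R)$.

For $r<c_s/2$, at most $4Rr/c_s$ ranks have $\gamma^i_t\le r$, and each has probability at most $1/k\le2/R$. Hence
$$\sum_{i:\,\gamma^i_t\le r}p^i_t\le 8r/c_s,\tag{10}$$
and this holds trivially for larger $r$.

*Reduction to single contents.* Let $u$ attain $\mathrm{OPT}(V+M)$ and put $d_t=u_t-u^*_t$. Then
$$\langle p_t,d_t\rangle=\langle p_t-\bar p\mathbf 1,d_t\rangle=-\sum_i|p^i_t-\bar p|\,|d^i_t| .\tag{11}$$
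With $\xi^{i,\pm}_t=\pm(x^i_t-p^i_t)-\gamma^i_tp^i_t$, it follows that
$$G\le H(u)-H(u^*)\le\sum_{i,\pm}\sum_t(d^i_t)^\pm\,\xi^{i,\pm}_t .$$
Fix $\mu>0$. For each content and sign, define
$$z_1=0,\qquad z_{t+1}=[z_t+\xi_t]_0^\mu,\qquad o_t=(z_t+\xi_t-\mu)^+ .$$
Then $\xi_t\le z_{t+1}-z_t+o_t$. Summation by parts gives
$$G\le\mu\Big(\|d_T\|_1+\sum_{t<T}\|d_{t+1}-d_t\|_1\Big)+\sum_{i,\pm,t}o_t\le6\mu M+\sum_{i,\pm,t}o_t .$$

*Overflow.* Let $\Phi$ be convex and nondecreasing, with a Lipschitz derivative equal to one on $[\mu,\infty)$. Checking the three cases of the clipping gives
$$\Phi(z_{t+1})+o_t\le\Phi(z_t+\xi_t)+\Phi'(0)|\xi_t| .$$
Write $p=p^i_t$ and $\gamma=\gamma^i_t$. Given the past and the current ranking, we have $\mathbb E\xi_t=-\gamma p$, $\mathbb E\xi_t^2\le2p$, $\mathbb E|\xi_t|\le3p$, and $|\xi_t|\le2$. Since $\Phi(z_{T+1})\ge\Phi(z_1)$, Taylor's formula yields
$$\mathbb E\sum_to_t\le\mathbb E\sum_tp\,\Big[-\gamma\Phi'(z_t)+\operatorname*{ess\,sup}_{|r-z_t|\le2}\Phi''(r)+3\Phi'(0)\Big].$$

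First take $\Phi'(z)=\min\{1,(z^+/\mu)^3\}$. The bracket is at most $3/\mu$. With $q=z_t/\mu$, it is also at most
$$-\gamma q^3+\frac{6q^2}\mu+\frac{24}{\mu^3}\le\frac{56}{\mu^3\gamma^2}.$$
By (10),
$$\sum_ip^i_t\min\{1,(\mu\gamma^i_t)^{-2}\}\le\int_0^1\frac{8\,dr}{c_s\mu\sqrt r}=\frac{16}{c_s\mu}.$$
So $\mathbb EG\le6\mu M+O(T/\mu^2)$. The choice $\mu=(T/M)^{1/3}$ gives the first bound.

Next take $\Phi'(z)=\min\{1,e^{\nu(z-\mu)}\}$, with $\nu=\gamma_0/3$ and $\mu=L/\nu$. Since $\nu e^{2\nu}\le\gamma_0$, the bracket is at most $3e^{-L}$. So $\mathbb EG\le6ML/\nu+6Te^{-L}=O(CML)$. $\blacksquare$

### H. Proof of Theorem 8

*Proof:* Constants here depend only on $s$. Let $d=(V/T)^{1/3}\in[1/C,1]$ and $k=\lceil dC/2\rceil\le dC$. Divide time into blocks of length $\lceil C/d^2\rceil$. For each $j\le k$, a fixed pair of contents occupies the ranks $C+1-j$ and $C+j$. Their order is set by a fresh fair coin in each block. All other ranks are fixed. Then $P(u^*)\le kTd^2/C\le V$.

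Both contents of pair $j$ have probability $\Theta(1/C)$, at distance $\Theta(j/C^2)$ from $\bar p$. Given the other coins, flipping coin $j$ changes the law of one request by Kullback–Leibler divergence $O(j^2/C^3)=O(d^2/C)$. Over a block, the divergence is $O(1)$.

The Bretagnolle–Huber inequality [22, Lemma 2.6] gives
$$\mathbb E_Q[1-Y]+\mathbb E_{Q'}[Y]\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')}$$
for every statistic $Y\in[0,1]$. Hence $\mathbb E|y^i_t-u^{*i}_t|=\Omega(1)$ for every paired content and every round. By (11) with $y_t$ in place of $u_t$, the policy loses $\Omega(\sum_{j\le k}j/C^2)=\Omega(d^2)$ per round against $u^*$ in expectation. The total is $\Omega(T^{1/3}V^{2/3})$, and $V\ge M/2$. $\blacksquare$
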